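# Two-Sided Guarantees for Truncated Variational Expectation Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated variational EM keeps $K$ latent states per data point and monotonically increases a lower bound of the log-likelihood. With $C$ latent states, it can stall almost $\log(C/K)$ per data point below that log-likelihood. We strengthen its guarantee to a two-sided one for every directed model with finitely many latent states, freely learned prior tables and an arbitrary observation model. A random reweighting of the prior preserves the objective, the M-step and monotonicity, and costs one further E-step per iteration. For mixtures, it reduces the limiting gap to at most $\log(H_{CK}/H_K)$, where $H_m$ is the $m$-th harmonic number. A second bound is independent of $C$ and logarithmic in the posterior entropy. Lower bounds determine the worst-case gap between the two optima exactly for hard EM, up to $o(1)$ for $K=C^{o(1)}$, and up to an absolute constant for all $K$. For $K^m\ll C\ll K^{m+1}$, this gap tends to $\log(m+1)$.

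## 1 Introduction

Expectation maximization (EM; Dempster et al., 1977) needs posterior expectations, which are often too expensive. Variational EM optimizes a lower bound of the log-likelihood instead, the free energy (Neal and Hinton, 1998). In truncated variational EM (TV-EM; Lücke, 2016), each posterior is restricted to a set of $K$ states, and these sets are optimized. Lücke showed that the free energy then has a simple closed form and increases monotonically under the usual M-step. The case $K=1$ is hard EM (Celeux and Govaert, 1992).

This guarantee is one-sided. It does not limit the distance between the bound and the likelihood, either along the iteration or at the global optimum. We limit both, without assumptions on the data, their dimension, or the separation and form of the components. The main observation is that a learned prior can be randomly reweighted so that $K$ states per data point recover much of the original likelihood.

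Sec. 2 states the algorithm and the main theorem, and Sec. 3 compares them with earlier work. Sec. 4 analyzes the reweighting, and Sec. 5 derives the guarantees. Sec. 6 proves matching lower bounds for multiple-cause models, mixtures and hard EM. Sec. 7 discusses the scope of the results.

## 2 Reweighted TV-EM – Summary of the Algorithm

### 2.1 Problem Description and Notation

Let $y^{(1)},\dots,y^{(N)}$ be data points. The latent state is $s=(s_1,\dots,s_V)\in\Omega$, with $s_v\in\{1,\dots,C_v\}$. We consider directed models

$$p(s,y\mid\Theta)=p(y\mid s,\theta)\prod_{v=1}^V\pi_v(s_v\mid s_{\mathrm{pa}(v)}),\qquad \Theta=(\pi,\theta),\tag{1}$$

with parent sets $\mathrm{pa}(v)\subseteq\{1,\dots,v-1\}$. Each row of each table $\pi_v$ is a free probability vector, tied neither to other rows nor to $\theta$. The observation model $p(y\mid s,\theta)$ is arbitrary. Mixtures are the case $V=1$, where we drop the index $v$. Logarithms are natural.

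For sets $\mathcal K^{(n)}\subseteq\Omega$, the log-likelihood and the truncated free energy are

$$\mathcal L(\Theta)=\sum_n\log\sum_{s\in\Omega}p(s,y^{(n)}\mid\Theta),\qquad 
\mathcal F(\mathcal K,\Theta)=\sum_n\log\sum_{s\in\mathcal K^{(n)}}p(s,y^{(n)}\mid\Theta).$$

The *TV-E-step* maximizes $\mathcal F$ over sets of size at most $K$. We call the maximum $\mathcal F_K(\Theta)$. The *TV-M-step* increases the expected log-joint under the posteriors restricted to these sets and renormalized.

Lücke (2016, Props. 3–5 and Sec. 5.2) proves that $\mathcal F\le\mathcal L$ and that neither step decreases $\mathcal F$, also when the steps are partial. In the other direction, the $K\le|\Omega|$ most probable states have posterior mass at least $K/|\Omega|$, so

$$\mathcal L(\Theta)-\mathcal F_K(\Theta)\le N\log(|\Omega|/K).\tag{2}$$

Prop. 5 will show that (2) cannot be improved at fixed points of TV-EM.

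### 2.2 Reweighted Truncated Variational EM

Choose positive integers $K_v$ with $\prod_vK_v\le K$, and exponents $\beta_v\in[0,2]$. For mixtures take $K_1=K$. For each $v$ and $c$, let $\tau_{v,c,1}<\tau_{v,c,2}<\cdots$ be an independent unit-rate Poisson process on $(0,\infty)$. The *reweighted parameters* $\Theta'=(\pi',\theta)$ are given by

$$\pi_v'(c\mid\cdot)\ \propto\ \pi_v(c\mid\cdot)^{\max(1,\beta_v)}X_{v,c},\qquad X_{v,c}=\sum_{j=1}^{K_v}\tau_{v,c,j}^{-\beta_v}.\tag{3}$$

> **Algorithm 1: Reweighted TV-EM.** Initialize $\Theta$ and obtain $\mathcal K$ by a TV-E-step. Then repeat:
>
> 1. Draw $\Theta'$ by (3) with fresh random numbers, and obtain $\mathcal K'$ by a TV-E-step for $\Theta'$.
> 2. If $\mathcal F(\mathcal K',\Theta')>\mathcal F(\mathcal K,\Theta)$, replace $(\mathcal K,\Theta)$ by $(\mathcal K',\Theta')$.
> 3. Perform a TV-M-step and a TV-E-step.

To state the guarantee, let $H_m=\sum_{i\le m}1/i$ and, with independent unit-rate Poisson processes $\tau_{c,\cdot}$, define

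$$a(C,K)=\mathbb E\log\Big(\frac1C\sum_{c=1}^C\sum_{j=1}^K\frac1{\tau_{c,j}}\Big),\qquad b(C,K)=a(C,K)-a(1,K).$$

Here $a(1,1)=\gamma$ is Euler's constant. We also use the increasing function

$$g(x)=(1+x)\log(1+x)-x\log x\ \le\ 1+\log(1+x),\qquad g(0)=0.$$

Let $q^{(n)}$ be the exact posterior under $\Theta$, and let $\mathrm{Ent}$ denote entropy. Put

$$h_v=\frac1N\sum_n\Big\langle\mathrm{Ent}\big(q^{(n)}(\cdot\mid s_{<v})\big)\Big\rangle_{q^{(n)}},\qquad 
d_v=\frac1N\sum_n\Big\langle D_{\mathrm{KL}}\big(q^{(n)}(\cdot\mid s_{<v}),\pi_v(\cdot\mid s_{\mathrm{pa}(v)})\big)\Big\rangle_{q^{(n)}},$$

where the dot stands for $s_v$. Thus $\sum_vh_v$ is the mean posterior entropy, and $\sum_vd_v$ is the mean divergence of the posterior from the prior.

Each latent may use any of the following rules, in which $\varepsilon(x)=\min\{1,\log(1+1/x)/\log(K_v+1)\}$ and $\varepsilon(0)=1$.

| Rule | $x$ | Exponent $\beta_v$ | Gap $B_v$ |
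|---|---|---|---|
| A | – | $1$ | $b(C_v,K_v)$ |
| B | $h_v/\log(K_v+1)$ | $1-\varepsilon(x)$ | $g(x)$ |
| C | $\max\{d_v/\log(K_v+1),\,1/K_v\}$ | $1+\varepsilon(x)$ | $g(x)$ |

Rule A is the default. It requires neither the posterior nor the likelihood.

**Theorem.** *Consider any model (1) and any data with $\sup\mathcal L$ finite. Let $B(\Theta)=\sum_vB_v$.*

*(i) Every $\Theta$ with $\mathcal L(\Theta)>-\infty$ satisfies*

$$\mathbb E\,\mathcal F_K(\Theta')\ \ge\ \mathcal L(\Theta)-NB(\Theta).\tag{4}$$

*In particular,*

$$\sup\mathcal L-N\sum_vb(C_v,K_v)\ \le\ \sup\mathcal F_K\ \le\ \sup\mathcal L,\qquad\text{where}\quad b(C,K)\le\log\frac{H_{CK}}{H_K}.\tag{5}$$

*(ii) From any start with $\mathcal L(\Theta_0)>-\infty$, Alg. 1 never decreases $\mathcal F_K(\Theta_t)$, and*

$$\sum_{t=0}^\infty\mathbb E\Big[\big(\mathcal L(\Theta_t)-\mathcal F_K(\Theta_t)-NB(\Theta_t)\big)_+\Big]\ \le\ \sup\mathcal L-\mathcal F_K(\Theta_0).\tag{6}$$

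*Hence the excess of the gap over $NB(\Theta_t)$ tends to zero almost surely.*

*(iii) For $K=1$ and independent latents, the constant $\sum_vb(C_v,1)$ in (5) is exactly optimal. For mixtures, $b(C,K)$ is optimal up to an absolute additive constant for all $K<C$, and up to $o(1)$ if $C\to\infty$ with $\log K=o(\log C)$. The function $g$ of Rules B and C is optimal for mixtures at every fixed $x>0$ as $K\to\infty$.*

For example, Lücke (2016, Sec. 6.3) reports a mixture application with $C=10\,000$ and $K=15$. There (2) allows a gap of about $6.50$ per data point, while (5) and (6) give less than $1.33$.

## 3 Truncated Bounds and Related Work

### 3.1 Truncated and Hard Assignments

For fixed parameters, the closed form of $\mathcal F$ also appears in the particle approximations of Saeedi et al. (2017). Truncated posteriors have been developed into efficient algorithms for mixtures (Hughes and Sudderth, 2016; Hirschberger et al., 2022) and for binary latents (Drefs et al., 2022). Kearns et al. (1997) and Lücke and Forster (2019) relate hard and soft assignments through entropy and divergence identities. We know of no bound in this literature that improves (2) for arbitrary observation models.

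### 3.2 Functional Representations

The closest quantitative result is the strong functional representation lemma of Li and El Gamal (2018), whose optimal constant was found by Li (2026). For random variables $(n,c)$ with mutual information $I$, it provides a variable $W$ independent of $n$ such that $c$ is a function of $(n,W)$ and

$$\mathrm{Ent}(c\mid W)-I\ \le\ \Big(1+\frac1{I+1-\gamma}\Big)\log(I+2-\gamma)+1-\gamma.\tag{7}$$

This has a consequence for mixtures. Let $n$ be a uniform data index, draw $c$ from its posterior, and use the law of $c$ given $W$ as the new prior. The expectation of $\mathcal F_1/N$ is then at least $\mathcal L/N+d-\mathrm{Ent}(c\mid W)$. Since $I\le\min\{d,\log C\}$, the gap between the two optima is at most $\log\log C+1-\gamma+o(1)$ per data point.

That bound does not improve with $K$. We show that the true worst case for $K=C^{o(1)}$ is $\log\log C-a(1,K)+o(1)$. This is smaller by one at $K=1$, and the saving grows like $\log\log K$. Rule B replaces the information by the posterior entropy, which can stay bounded as $I\to\infty$. Rule C is a $K$-state counterpart of (7). For $d=I\to\infty$ it is stronger than (7) when $K\ge5$, and we claim no improvement from this rule for smaller $K$.

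### 3.3 Random Perturbations

Our main tool is the Poisson race behind Gumbel-max sampling (Maddison et al., 2014; Li and El Gamal, 2018). Its first $K$ arrivals were used by Li and Anantharam (2021); compare also Kool et al. (2019). Perturbing and then maximizing is the method of Papandreou and Yuille (2011). For $K=1$ and $\beta_v=1$, the recursion in Prop. 2 is essentially the argument of Hazan and Jaakkola (2012). The examples in Appendix A adapt the multi-scale constructions of Li and El Gamal (2018) and Li (2026) to $K$ states.

## 4 Reweighted Priors

We use the following form of the superposition and colouring theorems (Kingman, 1993).

**Poisson race.** Let $q$ be a probability vector and let $\tau_{c,\cdot}$ be independent unit-rate Poisson processes. Arrange the points $\tau_{c,j}/q_c$ with $q_c>0$ as $T_1<T_2<\cdots$, and let $c_i$ be the label of $T_i$. Then $(T_i)$ is a unit-rate Poisson process. The labels are i.i.d. with law $q$ and independent of $(T_i)$.

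We write $S_M=\sum_{i\le M}T_i^{-\beta}$. Its logarithm is integrable, because $T_1^{-\beta}\le S_M\le MT_1^{-\beta}$.

First consider a single row $\pi$ with $C$ entries, reweighted by (3) with parameters $K$ and $\beta$. Put

$$Z=\sum_c\pi_c^{\max(1,\beta)}X_c,\qquad \kappa(C,K,\beta)=\sup_\pi\mathbb E\log Z-\mathbb E\log S_K.$$

**Proposition 1.** *Let $q$ be a probability vector supported within the support of $\pi$. Let $A=\{c_1,\dots,c_K\}$ be the labels of the first $K$ points of the race for $q$, run with the processes that define $\pi'$. Let $R_c>0$ be random variables with integrable logarithms, jointly independent of these processes. Then*

$$\mathbb E\log\sum_{c\in A}q_c\frac{\pi'_c}{\pi_c}R_c\ \ge\ \sum_cq_c\,\mathbb E\log R_c-(1-\beta)_+\mathrm{Ent}(q)-(\beta-1)_+D_{\mathrm{KL}}(q,\pi)-\kappa(C,K,\beta).$$

**Proof.** Any of $T_1,\dots,T_K$ that has label $c$ comes from one of the first $K$ points of process $c$. Therefore

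$$X_c\ge\sum_{i\le K:\,c_i=c}(q_cT_i)^{-\beta}.$$

With $r_c=q_c^{1-\beta}\pi_c^{(\beta-1)_+}$, this gives

$$\sum_{c\in A}q_c\frac{\pi'_c}{\pi_c}R_c\ \ge\ \frac{S_K}{Z}\sum_{i\le K}\frac{T_i^{-\beta}}{S_K}\,r_{c_i}R_{c_i}.$$

Take logarithms and apply Jensen's inequality with the weights $T_i^{-\beta}/S_K$. The weights, the labels and the vector $(R_c)$ are independent. The expected logarithm is thus at least

$$\mathbb E\log S_K-\mathbb E\log Z+\sum_cq_c\big(\log r_c+\mathbb E\log R_c\big).$$

Finally, $\sum_cq_c\log r_c$ equals $-(1-\beta)\mathrm{Ent}(q)$ for $\beta\le1$, and $-(\beta-1)D_{\mathrm{KL}}(q,\pi)$ for $\beta\ge1$. $\square$

The set $A$ depends on $q$, but $\pi'$ does not. One reweighting therefore serves all data points. The factors $R_c$ allow us to pass through the graph.

**Proposition 2.** *For every model (1) and every $\Theta$ with $\mathcal L(\Theta)>-\infty$,*

$$\mathbb E\,\mathcal F_K(\Theta')\ge\mathcal L(\Theta)-N\sum_v\Big[(1-\beta_v)_+h_v+(\beta_v-1)_+d_v+\kappa(C_v,K_v,\beta_v)\Big].\tag{8}$$

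**Proof.** Fix a data point $y$ with posterior $q$. For each prefix $s_{<v}$ of positive posterior probability, run the race for $q(\cdot\mid s_{<v})$ with the processes of latent $v$. Let $A_v(s_{<v})$ be the set of labels of its first $K_v$ points. Define $R_{V+1}=1$ and

$$R_v(s_{<v})=\sum_{c\in A_v(s_{<v})}q(c\mid s_{<v})\,\frac{\pi'_v(c\mid s_{\mathrm{pa}(v)})}{\pi_v(c\mid s_{\mathrm{pa}(v)})}\,R_{v+1}(s_{<v},c).$$

The set $A=\{s:s_v\in A_v(s_{<v})\text{ for all }v\}$ has at most $\prod_vK_v\le K$ elements. Expanding the recursion gives

$$R_1=\frac{\sum_{s\in A}p(s,y\mid\Theta')}{p(y\mid\Theta)}.$$

For a fixed argument, $R_{v+1}$ depends only on the processes of latents $v+1,\dots,V$. Its logarithm is integrable by backward induction, since each $R_v$ lies between the minimum and the sum of finitely many variables with integrable logarithms. Hence Prop. 1 applies at every prefix.

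Iterating it for $v=1,\dots,V$ bounds $-\mathbb E\log R_1$ by the sum of the losses in Prop. 1, each averaged over $s_{<v}$ under $q$. Summing over the data points gives (8). $\square$

## 5 Optimization with Reweighted Priors

### 5.1 The Cost of Normalization

It remains to bound $\kappa$. For $\beta\ne1$ the bound will not depend on $C$.

**Proposition 3.** *For all $C,K\ge1$ and $0<\varepsilon\le1$,*

$$\kappa(C,K,1)=b(C,K)\le\log\frac{H_{CK}}{H_K},\qquad 
\kappa(C,K,1\pm\varepsilon)\le-\log\big(1-(K+1)^{-\varepsilon}\big).$$

*Moreover, $\kappa(C,K,0)=0$.*

**Proof.** For $\beta=0$ we have $Z=S_K=K$. For $\beta=1$, the function $\pi\mapsto\mathbb E\log Z$ is concave and symmetric. It is thus maximal at the uniform vector, which gives $\kappa(C,K,1)=b(C,K)$.

*The case $\beta\ge1$.* Run the race for $q=\pi$. Then $Z$ is a sum of at most $CK$ of the terms $T_i^{-\beta}$, so $Z\le S_{CK}$.

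Let $m_i=\mathbb ET_i^\beta=\Gamma(i+\beta)/\Gamma(i)$. For $j<i$, the ratio $T_j/T_i$ is independent of $T_i$, so $\mathbb E(T_j/T_i)^\beta=m_j/m_i$. The map $(x_j)\mapsto(\sum_j1/x_j)^{-1}$ is concave on the positive orthant. For $i>K$ it follows that

$$\mathbb E\frac{T_i^{-\beta}}{S_K}=\mathbb E\Big(\sum_{j\le K}(T_i/T_j)^\beta\Big)^{-1}\le\frac{1/m_i}{\sum_{j\le K}1/m_j}.$$

Summing over $i$ and applying Jensen's inequality yields, for $M\ge K$,

$$\mathbb E\log\frac{S_M}{S_K}\le\log\frac{\sum_{i\le M}1/m_i}{\sum_{i\le K}1/m_i}.\tag{9}$$

For $\beta=1$ we have $m_i=i$, and $M=CK$ gives the first claim.

For $\beta=1+\varepsilon$, put $P_i=\prod_{j\le i}j/(j+\varepsilon)$ and $P_0=1$. Then $P_{i-1}-P_i=\varepsilon\Gamma(1+\varepsilon)/m_i$. Both sums in (9) telescope, and their ratio is at most $1/(1-P_K)$. Since $1+\varepsilon/j\ge(1+1/j)^\varepsilon$, we have $P_K\le(K+1)^{-\varepsilon}$.

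*The case $\beta=1-\varepsilon>0$.* Induction on $K$ and Jensen's inequality give

$$\mathbb EZ=\sum_{j\le K}\frac{\Gamma(j-1+\varepsilon)}{\Gamma(j)}=\frac{\Gamma(K+\varepsilon)}{\varepsilon\Gamma(K)}=\frac{\mathbb ET_K^\varepsilon}{\varepsilon}\le\frac{K^\varepsilon}\varepsilon.$$

The map $(t_j)\mapsto\log\sum_j\exp(-\beta\log t_j)$ is an increasing convex function of convex functions, and hence convex. Therefore

$$\mathbb E\log\sum_jt_j^{-\beta}\ge\log\sum_j(\mathbb Et_j)^{-\beta}\tag{10}$$

for positive random variables $t_j$ with finite means. In particular,

$$\mathbb E\log S_K\ge\log\sum_{j\le K}j^{\varepsilon-1}\ge\log\frac{(K+1)^\varepsilon-1}{\varepsilon}.$$

Together with $\mathbb E\log Z\le\log\mathbb EZ$, this proves the claim. $\square$

**Corollary 1.** *Part (i) of the Theorem holds.*

**Proof.** We show that the bracket in (8) is at most $B_v$. For Rule A this is Prop. 3.

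Under Rules B and C with $x\ge1/K_v$, we have $(K_v+1)^{\varepsilon(x)}=1+1/x$. The bracket is then at most $x\log(1+1/x)+\log(1+x)=g(x)$.

Under Rule B with $x<1/K_v$, we have $\beta_v=0$. The bracket is then $x\log(K_v+1)\le x\log(1+1/x)\le g(x)$, where all terms vanish if $x=0$. $\square$

### 5.2 Full and Partial E- and M-Steps

We prove part (ii) in a form that allows inexact steps. Let $F_t=\mathcal F(\mathcal K_t,\Theta_t)$ be the objective after $t$ iterations. The proposal may also be drawn from reference parameters $\hat\Theta_t$ other than $\Theta_t$, provided they have finite log-likelihood and are determined by the past.

**Proposition 4.** *Let $F_0$ and $\sup\mathcal L$ be finite. Suppose that step 3 of Alg. 1 does not decrease $\mathcal F$, and that step 1 finds sets with $\mathcal F(\mathcal K',\Theta')\ge\mathcal F_K(\Theta')-N\delta$. Then $F_t$ is nondecreasing and*

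$$\sum_{t\ge0}\mathbb E\Big[\big(\mathcal L(\hat\Theta_t)-F_t-NB(\hat\Theta_t)-N\delta\big)_+\Big]\le\sup\mathcal L-F_0.$$

**Proof.** Steps 2 and 3 give $F_{t+1}\ge\max\{F_t,\mathcal F_K(\Theta')-N\delta\}$. Conditioning on the past and using (4), we obtain

$$\mathbb E[F_{t+1}-F_t\mid\text{past}]\ge\big(\mathcal L(\hat\Theta_t)-F_t-NB(\hat\Theta_t)-N\delta\big)_+.$$

Take expectations, sum over $t$, and use $F_t\le\sup\mathcal L$. $\square$

The hypothesis on step 3 is Lücke's monotonicity result. With full E-steps, $\delta=0$ and $\hat\Theta_t=\Theta_t$, we obtain (6). A nonnegative series with finite expectation converges almost surely, which completes part (ii).

For mixtures, $\mathcal L$ is concave in $\pi$, so one can also take the best proportions for $\theta_t$ as the reference. The guarantee then compares $F_t$ with $\max_\pi\mathcal L(\pi,\theta_t)$.

### 5.3 TV-EM without Reweighting

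Our examples are specified by arrays $f_{ns}\ge0$. Up to a constant factor, every such array equals $p(y^{(n)}\mid s)$ for an observation model with $N+1$ outcomes, the last of which takes the remaining probability. Factors that depend only on $n$ shift $\mathcal L$ and $\mathcal F_K$ equally, so we omit them.

**Proposition 5.** *For every graph and every $K<|\Omega|$, there are examples in which the uniform tables are a fixed point of TV-EM with $(\mathcal L-\mathcal F_K)/N$ arbitrarily close to $\log(|\Omega|/K)$.*

**Proof.** Take one data point for each $K$-element set $A\subset\Omega$. Let $f_{As}=1+\eta$ for $s\in A$ and $f_{As}=1$ otherwise, with $\eta>0$.

Under the uniform prior, the TV-E-step selects $A$. The truncated posteriors average to the uniform distribution, so the M-step returns the uniform tables. The gap per data point is $\log\frac{|\Omega|+K\eta}{K(1+\eta)}$. Let $\eta\to0$. $\square$

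With the prior held fixed, the same example shows that (5) fails without an assumption that the prior can be learned.

## 6 Applications of the Theoretical Results

We now prove part (iii). For independent latents, let $\Delta(C_{1:V},K)$ be the supremum of

$$\frac{\sup\mathcal L-\sup\mathcal F_K}{N}$$

over all observation models and data sets with finite $\sup\mathcal L$. For mixtures we write $\Delta(C,K)$. We denote the sum of the $K$ largest entries of a vector by $\mathrm{top}_K$.

We use the uniform law of large numbers (Jennrich, 1969). It states that averages of i.i.d. random continuous functions on a compact subset of Euclidean space converge uniformly to their mean, almost surely, if the supremum norm is integrable.

### 6.1 Multiple-Cause Models

The prior and the likelihood enter the joint distribution symmetrically. For $K=1$, the random weights of Rule A turn out to provide the worst data as well.

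**Proposition 6.** *For independent latents,*

$$\sum_vb(C_v,1)-\log K\ \le\ \Delta(C_{1:V},K)\ \le\ \sum_vb(C_v,1).$$

*For $V$ binary latents, $\sum_vb(C_v,1)=(1-\log2)V$.*

**Proof.** The upper bound is (5) with all $K_v=1$.

For the lower bound, first let $V=1$. Take $f_{nc}=1/e_{nc}$ with i.i.d. standard exponential variables $e_{nc}$. At the uniform prior, $\mathcal L/N\to a(C,1)$ almost surely.

For fixed $\pi$, regard $e_{nc}$ as the first point of process $c$ in the race for $\pi$. Then $\mathrm{top}_K(\pi_cf_{nc})\le\sum_{i\le K}1/T_i$, and so

$$\mathbb E\log\mathrm{top}_K(\pi_cf_{nc})\le a(1,K).$$

The quantity $\mathrm{top}_K(\pi_cf_{nc})$ is continuous in $\pi$ and lies between $C^{-1}\min_cf_{nc}$ and $\max_cf_{nc}$. The uniform law of large numbers therefore applies to its logarithm and yields

$$\Delta(C,K)\ge a(C,1)-a(1,K).\tag{11}$$

For general $V$, take $f_{ns}=\prod_v1/e_{n,v,s_v}$. Both $\mathcal L$ and $\mathcal F_1$ split into sums over $v$, so the gaps (11) for $K=1$ add. The lower bound now follows from $\mathcal F_K\le\mathcal F_1+N\log K$.

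Finally, $b(2,1)=\mathbb E\log\frac{e_1+e_2}{2e_2}=1-\log2$, because $e_2/(e_1+e_2)$ is uniform on $(0,1)$. $\square$

For binary latents with $\log K=o(V)$, the worst-case gap per latent is thus $1-\log2\approx0.307$ in the limit, compared with $\log2\approx0.693$ in (2).

### 6.2 Mixture Models

For a single latent, the gain over (2) is exponential.

**Proposition 7.** *For $1\le K<C$,*

$$a(C,1)-a(1,K)\ \le\ \Delta(C,K)\ \le\ a(C,K)-a(1,K).$$

*Both sides equal $\log\frac{\log C}{\log(K+1)}+O(1)$, with an absolute constant. If $C\to\infty$ and $\log K=o(\log C)$, both sides equal*

$$\log\log C-a(1,K)+o(1).$$

**Proof.** The two bounds are (11) and (5). To evaluate them, we use $\beta=1$ throughout.

The $i$-th smallest of $C$ standard exponentials has mean $\sum_{l\le i}(C-l+1)^{-1}\le i/(C-i+1)$. By (10), and by $Z\le S_{CK}$,

$$\log(H_C-1)\le\log\sum_{i\le C}\frac{C-i+1}{Ci}\le a(C,1)\le a(C,K)\le a(1,CK).\tag{12}$$

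Next,

$$S_M\le\frac2{T_1}+\sum_{j=3}^M\frac1{T_j-T_1}.$$

The last sum is independent of $T_1$ and has mean at most $H_M$. Apply Jensen's inequality conditionally on $T_1$, then use $\log(1+z)\le\sqrt z$ and $\mathbb ET_1^{-1/2}=\Gamma(1/2)$. Together with (10), this gives

$$\log H_M\le a(1,M)\le\mathbb E\log(H_M+2/T_1)\le\log H_M+\frac3{\sqrt{H_M}}.\tag{13}$$

Both claims follow from (12), (13) and $\log(M+1)\le H_M\le1+\log M$. $\square$

When $K$ is a power of $C$, the worst case approaches a step function. The examples that show this also prove that $g$ is optimal.

**Proposition 8.**

*(a) Fix an integer $m\ge1$. If $C/K^m\to\infty$ and $C/K^{m+1}\to0$, then $\Delta(C,K)\to\log(m+1)$.*

*(b) Fix $x>0$. Consider all mixtures, with any $C$, and all data sets that have a likelihood maximizer with $h\le x\log(K+1)$. Over this class, the supremum of $(\sup\mathcal L-\sup\mathcal F_K)/N$ tends to $g(x)$ as $K\to\infty$. The same holds with $d$ in place of $h$.*

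The lower bounds are proved in Appendix A and the upper bounds in Appendix B.

### 6.3 Hard EM

For $K=1$ we can also determine how much true likelihood is lost by maximizing the truncated objective.

**Proposition 9.** *For every model (1), each global maximizer $\Theta^*$ of the hard EM objective $\mathcal F_1$ satisfies*

$$\mathcal L(\Theta^*)\ge\sup\mathcal L-N\sum_vb(C_v,1).$$

*For independent latents, the constant is optimal for all $C_1,\dots,C_V$.*

**Proof.** The inequality follows from $\mathcal L(\Theta^*)\ge\mathcal F_1(\Theta^*)$ and (5).

As in Prop. 6, it suffices to prove optimality for $V=1$. Take $f_{nc}=e_{nc}^{-\alpha}$ with $0<\alpha<1$. The variable $\min_ce_{nc}/\pi_c^{1/\alpha}$ is exponential with rate $\sum_c\pi_c^{1/\alpha}$. Hence, almost surely and uniformly in $\pi$,

$$\frac{\mathcal F_1}N\to\alpha\gamma+\alpha\log\sum_c\pi_c^{1/\alpha},\qquad 
\frac{\mathcal L}N\to\mathbb E\log\sum_c\pi_ce_{1c}^{-\alpha}.$$

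The first limit is maximal only at the vertices of the simplex. All maximizers of $\mathcal F_1$ therefore approach the set of vertices, where the second limit is $\alpha\gamma$. At the uniform prior, the second limit tends to $a(C,1)$ as $\alpha\uparrow1$, by dominated convergence. The loss thus comes arbitrarily close to $a(C,1)-\gamma=b(C,1)$. $\square$

## 7 Discussion

**Relation to TV-EM.** Alg. 1 keeps the objective, the M-step and the monotonicity of TV-EM. For mixtures, it replaces the worst-case gap $\log(C/K)$ by $\log(\log C/\log(K+1))+O(1)$. Since (5) concerns only the two objectives, it also applies to the global optima of unmodified TV-EM.

**Relation to partial optimization.** The gap guarantee needs an E-step that is exact or has bounded error (Prop. 4). For mixtures, an exact step takes $O(NC)$ comparisons (Lücke, 2016, Prop. 7). For large combinatorial state spaces it can be intractable, and a heuristic search retains only monotonicity. Alg. 1 is not claimed to find a global optimum in $\theta$.

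**Outlook and conclusion.** The lower bounds are worst-case statements with fixed observation models, so particular model families may have smaller gaps. We have not determined $\Delta(C,K)$ exactly for $2\le K<C$, nor its limit in the transition windows where $C$ is of order $K^m$. Sharp constants for dependent latents are also left open, as are bounds for tied tables such as those of homogeneous hidden Markov models.

## Appendix A: Lower Bounds for Proposition 8

Let $u=(u_0,\dots,u_m)$ be a rational probability vector. Let $\lambda\ge2$ be an integer, and put $\eta=\lambda^{-1/2}$. Assume $C\ge(\lambda K)^m$, and set $M_j=(\lambda K)^j$ and $p_j=M_j/C$.

We construct a data set in which a fraction $u_j$ of the rows $f_{n\cdot}$ are indicators of $M_j$-element subsets of $\{1,\dots,C\}$. All subsets of a given size occur equally often. By concavity and symmetry, the uniform prior maximizes the likelihood, so $\sup\mathcal L/N=\sum_ju_j\log p_j$. We claim that

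$$\frac{\sup\mathcal L-\sup\mathcal F_K}N\ge\mathrm{Ent}(u)-\log\big(1+(m+1)\eta\big)-\eta\log(1+\lambda).\tag{14}$$

Fix a prior. By symmetry we may assume $\pi_1\ge\pi_2\ge\cdots$, so that $\pi_c\le1/c$. The index sets

$$J_j=\{c:\ \eta/p_j<c\le K/(\eta p_j)\}$$

are disjoint, because $K/(\eta p_{j+1})=\eta/p_j$. For a uniformly random $M_j$-element set $A$, put

$$U=\frac1{p_j}\sum_{c\in A,\ c\le\eta/p_j}\pi_c,\qquad W=\frac1{p_j}\sum_{c\in A\cap J_j}\pi_c.$$

Any $K$ indices above $K/(\eta p_j)$ have total prior mass at most $\eta p_j$. Hence

$$\log\frac{\mathrm{top}_K(\pi\mathbf 1_A)}{p_j}\le\log(U+W+\eta)\le\log(W+\eta)+\log(1+U/\eta).$$

Each index lies in $A$ with probability $p_j$. Thus $\mathbb EW=\pi(J_j)$, $\mathbb EU\le1$, and $t:=\mathbb P(U>0)\le\eta$. If $t>0$, Jensen's inequality on the event $\{U>0\}$ gives

$$\mathbb E\log(1+U/\eta)\le t\log\Big(1+\frac1{t\eta}\Big)\le\eta\log(1+\lambda),$$

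since the middle expression increases in $t$. The resulting bound is trivial if $t=0$. It follows that

$$\frac{\mathcal F_K(\pi)-\sup\mathcal L}N\le\sum_ju_j\log\big(\pi(J_j)+\eta\big)+\eta\log(1+\lambda).$$

Gibbs' inequality and $\sum_j\pi(J_j)\le1$ now give (14). For fixed $m$, its two error terms tend to zero as $\lambda\to\infty$, uniformly in $K$ and $C$.

*Part (a).* Take $u$ uniform. For each fixed $\lambda$, eventually $C\ge(\lambda K)^m$. Letting $\lambda\to\infty$ afterwards gives $\liminf\Delta(C,K)\ge\log(m+1)$.

*Part (b).* The geometric law on $\{0,1,\dots\}$ with mean $x$ has entropy $g(x)$. Lower its mean slightly, truncate it, and approximate it by a rational vector. This gives a finitely supported $u$ with mean $\bar u<x$ and entropy arbitrarily close to $g(x)$.

Fix a large $\lambda$ and take $C=(\lambda K)^m$. At the uniform prior, $h=\bar u\log(\lambda K)$, which is at most $x\log(K+1)$ for large $K$. Now apply (14). Reversing $u$ preserves its entropy and gives $d=\bar u\log(\lambda K)$, which proves the claim for $d$. $\square$

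## Appendix B: Upper Bounds for Proposition 8

For part (b), apply (4) at the likelihood maximizer with Rule B or Rule C, and take $K\ge1/x$.

For part (a) we use a reweighting with $m+1$ levels. The hypotheses imply $K\to\infty$. Fix $\eta,\zeta\in(0,1)$. Every condition that $K$ be large will be independent of the model and the data.

Let $\Theta$ have finite log-likelihood. Replacing $\pi_c$ by $(1-\eta)\pi_c+\eta/C$ lowers $\mathcal L/N$ by at most $-\log(1-\eta)$. At this cost, assume that $\pi_c\ge\eta/C$ for all $c$.

Put $t_j=(\zeta^2K)^j$ for $0\le j\le m$, with $K$ so large that $\zeta^2K>1$. For $1\le j\le m$, let $\hat\pi_j$ be the empirical distribution of

$$n_j=\lceil t_j/\zeta\rceil\le2\zeta Kt_{j-1}$$

draws from $\pi$, all draws being independent. Independently of them, draw $\pi'$ by Rule A. The new prior is

$$w=\frac{1-\eta}{m+1}\Big(\pi+\sum_{j=1}^m\hat\pi_j\Big)+\eta\pi'.$$

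Fix a data point $y$ and let $\rho_c=p(y\mid c,\theta)/p(y\mid\Theta)$, so that $\sum_c\pi_c\rho_c=1$. Partition the states into

$$G_1=\{\rho_c\le t_1\},\qquad G_j=\{t_{j-1}<\rho_c\le t_j\}\ \ (2\le j\le m),\qquad G_{m+1}=\{\rho_c>t_m\}.$$

Then $\pi(G_j)\le1/t_{j-1}$ for every $j$. In particular, $|G_{m+1}|\le C/(\eta t_m)\le K/2$ for large $K$, because $C/K^{m+1}\to0$.

Let $A$ consist of $G_{m+1}$ and, for each $j\le m$, the draws of sample $j$ that fall in $G_j$. The expected number of these draws is at most $\sum_jn_j/t_{j-1}\le2m\zeta K$. Markov's inequality gives $\mathbb P(|A|>K)\le4m\zeta$.

Next consider

$$Y=\sum_{j=1}^m\sum_{c\in G_j}\hat\pi_j(c)\rho_c+\sum_{c\in G_{m+1}}\pi_c\rho_c.$$

Its mean is $1$, and its variance is at most

$$\sum_{j\le m}\frac{t_j}{n_j}\sum_{c\in G_j}\pi_c\rho_c\le\zeta.$$

By Chebyshev's inequality, the event $E=\{|A|\le K,\ Y\ge1-\eta\}$ fails with probability at most $\zeta(4m+\eta^{-2})$. On $E$,

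$$\mathrm{top}_K(w\rho)\ge\sum_{c\in A}w_c\rho_c\ge\frac{(1-\eta)^2}{m+1}.$$

Outside $E$ we use $\mathrm{top}_K(w\rho)\ge\eta\,\mathrm{top}_K(\pi'\rho)$. The vector $\pi'$ is independent of $E$. Applying (4) to the single data point $y$ gives

$$\mathbb E\log\mathrm{top}_K(\pi'\rho)\ge-\log\frac{H_{CK}}{H_K}\ge-\log(m+2),$$

since $H_{CK}-H_K\le\log C\le(m+1)H_K$ for large $K$. Combining the two cases,

$$\mathbb E\log\mathrm{top}_K(w\rho)\ge-\log(m+1)+2\log(1-\eta)-\zeta(4m+\eta^{-2})\log\frac{m+2}\eta.$$

The prior $w$ is the same for all data points, and the left-hand sides sum to $\mathbb E\mathcal F_K(w,\theta)-\mathcal L(\Theta)$. Including the initial cost, we obtain

$$\limsup\Delta(C,K)\le\log(m+1)-3\log(1-\eta)+\zeta(4m+\eta^{-2})\log\frac{m+2}\eta.$$

Let $\zeta\to0$ and then $\eta\to0$. $\square$
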